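# The freezing temperature of belief propagation for the permanent of a random matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe and Chertkov found that Belief Propagation (BP) for the permanent of $P=(p_{ij}^{1/T})$ collapses onto the best perfect matching below a critical temperature $T_c$. They asked how $T_c$ depends on the matrix size $N$. We answer this question for independent $p_{ij}$ uniform on $[0,1]$, which is the random assignment problem:
$$\mathbb P(N^{3/2}T_c>\tau)\to e^{-\pi^2\tau^2/36}.$$
The same law holds for a wide class of other distributions. The proof rests on an exact representation of the frozen phase by a random tree, valid for every $N$ and $T$. This representation also gives the mean density of the low-lying matchings. In particular, the second-best assignment costs order $N^{-3/2}$ more than the best one and differs from it in order $\sqrt N$ rows. We deduce that the BP estimate of the permanent is asymptotically exact if and only if $N^{3/2}T\to0$.

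## 1. Introduction

The permanent of a non-negative matrix is the partition function $Z$ of weighted perfect matchings, and BP supplies a fast estimate $Z_{BP}$ of it. The worst case is now well understood. One has $1\le Z/Z_{BP}\le2^{N/2}$ [3, 4], with a sharp refinement in terms of the girth [5]. These bounds say little about a typical matrix.

Watanabe and Chertkov [1] studied the family $P=(p_{ij}^{1/T})$. They showed that a non-integer BP solution branches off the Maximum Likelihood (ML) matching at a positive temperature $T_c$. Their formula for the loop series $Z/Z_{BP}$ applies above $T_c$, while below $T_c$ BP reports the ML matching with certainty. The dependence of $T_c$ on $N$ heads their list of open problems.

For independent entries this is a question about the random assignment problem. Its ground state energy is known [6, 7, 8]. So are its free energy at temperatures of order $1/N$ [10] and the asymptotic optimality of zero-temperature BP [9]. However, $T_c$ is decided by individual matchings just above the ground state, which those results do not resolve. The isolation lemma, used for BP in [11], bounds the energy gap from below only by order $N^{-2}$. Low-lying states of matching problems were studied numerically in [12]. We know of no earlier rigorous determination of the order of $T_c$ or of the gap.

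**Our results.**

(i) Section 3 shows that $Z\ge2Z_{BP}$ whenever $T\ge T_c$. This statement involves no randomness.

(ii) Section 5 gives an exact description of the random matrix on the event $T<T_c$ (theorem 4).

(iii) Section 6 derives the limit law of $T_c$ and its moderate deviations. This is our main result, theorem 6. Section 8 extends the limit law to other distributions.

(iv) Section 7 computes the mean density of low-lying matchings (theorem 7). Corollary 8 deduces the order of the gap, the size of the first excitation, and the range of temperatures in which BP is asymptotically exact.

Two ideas come from earlier work. The exponential spacings in theorem 4 are those of Nair, Prabhakar and Sharma [8], and a zero-temperature change of variables to dual potentials, with a triangular matrix-tree determinant, is used by Mordant [13]. What is added here is a positive-temperature change of variables whose range is exactly the frozen phase of BP. Secondly, the covariance trace argument of section 3 appears, for a different inequality, in [14].

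## 2. Background (I): Bethe Free Energy and the Threshold

For a permutation $\sigma$ put $P^\sigma=\prod_iP_{i\sigma(i)}$. Then $Z=\sum_\sigma P^\sigma$ and $Z_{ML}=\max_\sigma P^\sigma$. The BP estimate is
$$\ln Z_{BP}=\max_\beta\Big\{\sum\beta_{ij}\ln P_{ij}+H(\beta)\Big\},\qquad H(\beta)=\sum\big[(1-\beta_{ij})\ln(1-\beta_{ij})-\beta_{ij}\ln\beta_{ij}\big],\tag{1}$$
where $\beta$ ranges over doubly stochastic matrices. The function $H$ is concave on this set [2] and vanishes at permutations, so $Z_{BP}\ge Z_{ML}$.

Suppose $P^\sigma>0$, and number the rows so that $\sigma$ is the identity. Define $Q=Q^\sigma$ by $Q_{ab}=P_{ab}/P_{aa}$ for $a\ne b$ and $Q_{aa}=0$. Let $\rho(Q)$ be its spectral radius.

A direction leaving $\sigma$ is a circulation: numbers $J_{ab}\ge0$, $a\ne b$, of total mass one, with $\sum_bJ_{ab}=\sum_bJ_{ba}=J_a$. The derivative of the objective in (1) in this direction is the sum appearing in the variational formula for the Perron root,
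$$\ln\rho(Q)=\max_J\sum J_{ab}\ln\frac{Q_{ab}J_a}{J_{ab}}.\tag{2}$$
By concavity, $\sigma$ is a maximizer in (1) if and only if $\rho(Q^\sigma)\le1$; see [1, 2].

For a permutation $\alpha$, let $|\alpha|$ be the number of points it moves, and put $Q(\alpha)=\prod_{\alpha(a)\ne a}Q_{a\alpha(a)}$. Then $Z/P^\sigma=\sum_\alpha Q(\alpha)$ and $\det(I-Q)=\sum_\alpha\pm Q(\alpha)$. Comparing the two sums, as in [1], gives
$$\rho(Q)=1\quad\Longrightarrow\quad\sum_{\alpha\ne\mathrm{id}}Q(\alpha)\ge1.\tag{3}$$

Now let $N\ge3$ and $P_{ij}=e^{-c_{ij}/T}$, where the costs $c_{ij}=-\ln p_{ij}$ have a unique optimal matching $\sigma_*$. For $\sigma=\sigma_*$ we have $Q(\alpha)=e^{-\Delta(\alpha)/T}$, where $\Delta(\alpha)$ is the excess cost of the matching $\alpha$. By (2), $\rho(Q^{\sigma_*})$ increases strictly from $0$ to $N-1$ with $T$.

The critical temperature $T_c$ is the point where $\rho(Q^{\sigma_*})=1$. It is the smallest root of $\det(I-Q^{\sigma_*})=0$, which is the threshold equation of [1]. If $\rho(Q^\sigma)<1$, then every cycle of $Q^\sigma$ has weight below one, so $\sigma=\sigma_*$. Thus $T<T_c$ if and only if some $\sigma$ has $\rho(Q^\sigma)<1$, and this $\sigma$ is unique.

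## 3. The Loop Series Above the Threshold

**Proposition 1.** *If $T\ge T_c$, then $Z\ge2Z_{BP}$.*

**Proof:** Scaling rows and columns changes neither $Z/Z_{BP}$ nor any $\rho(Q^\sigma)$. By the Sinkhorn–Knopp theorem, any non-negative matrix with the support of a doubly stochastic matrix can be scaled to be doubly stochastic. It therefore suffices to treat doubly stochastic $P$ such that $\rho(Q^\sigma)\ge1$ whenever $P^\sigma>0$. These matrices form a compact set. On it $Z_{BP}$ is positive and upper semicontinuous, so $Z/Z_{BP}$ attains its minimum at some $P$.

If $\rho(Q^\sigma)=1$ for some $\sigma$, then $Z_{BP}=P^\sigma$, and (3) gives the claim.

Suppose instead that all these spectral radii exceed one. This persists under small changes of the logarithms $w$ of the positive entries of $P$. Let $\beta$ be a maximizer in (1). Then $(w,\beta)$ is a joint local minimum of
$$\ln Z(w)-w\cdot\beta-H(\beta).$$
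Stationarity in $w$ shows that $\beta$ is the vector of true edge marginals. In particular, $\beta$ lies in the relative interior of the face of the Birkhoff polytope defined by the support of $P$.

Let $E$ be the set of edges with $0<\beta_e<1$. It is non-empty, because the support contains at least two matchings. Suppose it covers $n$ rows and $n$ columns. Let $\Sigma$ be the covariance matrix of the indicators of these edges, and let
$$A=-\nabla^2H=\mathrm{diag}\Big(\frac{1-2\beta_e}{\beta_e(1-\beta_e)}\Big).$$
The second derivative along $(w+ty,\beta+t\Sigma y)$ is $y^{\mathsf T}(\Sigma A\Sigma-\Sigma)y$. It is non-negative for all $y$, so $\operatorname{tr}(A\Sigma)\ge\operatorname{rank}\Sigma$.

But $\operatorname{tr}(A\Sigma)=\sum_{e\in E}(1-2\beta_e)=|E|-2n$. The rank of $\Sigma$ is the dimension of the face, which is at least $|E|-2n+1$ because the $2n$ row and column equations are dependent. This is a contradiction. ∎

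## 4. Background (II): Trees and Determinants

Call a map $f$ of $\{1,\dots,N\}$ to itself a *tree* if it has exactly one cycle and that cycle is a fixed point, the root. Let the values $f(a)$ be drawn independently from the rows of a stochastic matrix $K$. Put $\kappa_a=K_{aa}$ and $B_{ab}=K_{ab}-\kappa_a$.

We will also prescribe $f$ along disjoint directed paths. The *free* points are then the last points of the paths and the points off the paths. For a free point $a$, let $C(a)$ be the set of points of the path ending at $a$, or $\{a\}$ if there is no such path.

**Lemma 2.** *With such a prescription, $N\,\mathbb P(f\text{ is a tree})=\det(I-B')$. Here $B'$ is indexed by the free points and $B'_{aa'}=\sum_{b\in C(a')}B_{ab}$. With no prescription, $B'=B$.*

**Proof:** Put $K'_{aa'}=\sum_{b\in C(a')}K_{ab}$ and $n_a=|C(a)|$. Let $t_r$ be the principal minor of $I-K'$ omitting $r$. By the matrix-tree theorem, the probability in question is $\sum_r\kappa_rt_r$. Since $K'$ is stochastic, $I-K'$ is singular and has adjugate $\mathbf 1t^{\mathsf T}$. Hence
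$$\det(I-B')=\det(I-K'+\kappa n^{\mathsf T})=(n\cdot\mathbf 1)(t\cdot\kappa)=N\sum_r\kappa_rt_r.\qquad∎$$

Write $\|X\|_2$ for the Hilbert–Schmidt norm, and put $\|X\|=|\operatorname{tr}X|+\|X\|_2$. The next estimate is standard.

**Lemma 3.** *We have $|\det(I-X)|\le\exp(\|X\|+\|X\|^2/2)$. On each ball $\|X\|\le L$, the function $\det(I-X)$ is Lipschitz with a constant independent of the dimension.*

**Proof:** Apply $|1-\lambda|\le\exp(-\operatorname{Re}\lambda+|\lambda|^2/2)$ to the eigenvalues, and use Schur's inequality $\sum|\lambda|^2\le\|X\|_2^2$. This bound holds for complex matrices, so Cauchy's estimate along complex lines gives the second claim. ∎

## 5. The Frozen Phase as a Random Tree

In sections 5–7 the $p_{ij}$ are independent and uniform on $[0,1]$. Equivalently, the costs are independent exponential variables of rate one, denoted $\mathrm{Exp}(1)$. The letters $C$ and $c_0$ denote positive absolute constants whose values may change. Estimates are for large $N$.

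### 5.1. Exact representation

Define an auxiliary model as follows. Take potentials $v_1>\dots>v_N$ whose gaps $g_k=v_k-v_{k+1}$ are independent exponentials of rates $k(N-k)$. Given $v$, take independent variables
$$Y_{ab}=(v_a-v_b)^++\mathrm{Exp}(1),\qquad1\le a,b\le N,$$
and put
$$s_a=-T\ln\sum_{b\ne a}e^{-Y_{ab}/T},\qquad\omega_{ab}=e^{-(Y_{ab}-s_a)/T}\quad(b\ne a).$$
If $Y_{aa}<s_a$, set $f(a)=a$. Otherwise choose $f(a)=b\ne a$ with probability $\omega_{ab}$, independently for each $a$. Finally define
$$\tilde c_{ab}=Y_{ab}-v_a+v_b\quad(a\ne b),\qquad\tilde c_{aa}=\min(Y_{aa},s_a).$$

**Theorem 4.** *Let $\Psi$ be a bounded measurable function of a matrix, invariant under permutations of rows and of columns. For every $N\ge3$ and $T>0$,*
$$\mathbb E[\Psi(c);\,T<T_c]=N\,\mathbb E[\Psi(\tilde c);\ \text{all }s_a>0,\ f\text{ is a tree}].\tag{4}$$

**Proof:** By symmetry, the left side equals $N!\,\mathbb E[\Psi(c);\rho(Q)<1]$ with $Q=Q^{\mathrm{id}}$. Fix the off-diagonal costs. For an arbitrary vector $v$ with $v_N=0$, put $Y_{ab}=c_{ab}+v_a-v_b$ for $a\ne b$, and define $s_a$ and $\omega_{ab}$ as above. We make the substitution
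$$c_{aa}=s_a(v),\qquad a<N.\tag{5}$$

With $h_a=e^{v_a/T}$, equation (5) says that $(Qh)_a=h_a$ for $a<N$, where $h_N=1$. Let $Q^\circ$ be $Q$ without its last row and column. The last column of $Q$ is positive off the diagonal. Hence this system has a positive solution exactly when $\rho(Q^\circ)<1$, and the solution is then unique. So (5) is a bijection from $\mathbb R^{N-1}$ onto the set of real vectors $(c_{aa})_{a<N}$ with $\rho(Q^\circ)<1$. That condition is necessary for $\rho(Q)<1$.

Under (5), the irreducible matrix $(Q_{ab}h_b/h_a)$ has its first $N-1$ row sums equal to one. Its last row sum is $e^{(c_{NN}-s_N)/T}$. Therefore $\rho(Q)<1$ if and only if $c_{NN}<s_N$.

The Jacobian of (5) is $\det(I-\omega)_{a,b<N}$, where $\omega_{aa}=0$. It equals the sum of $\prod_{a<N}\omega_{af(a)}$ over all trees $f$ with root $N$. For $a<N$, the density of $c_{aa}$ at $s_a$ is $e^{-s_a}\mathbf 1\{s_a>0\}$. This is the probability that a new variable $Y_{aa}\sim\mathrm{Exp}(1)$ satisfies $Y_{aa}>s_a>0$. Setting $Y_{NN}=c_{NN}$, we find that the left side of (4) is
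$$N!\int_{\mathbb R^{N-1}}\mathbb E'_v[\Psi(\tilde c);\ \text{all }s_a>0,\ f\text{ is a tree with root }N]\,dv.$$
Under $\mathbb E'_v$, the variables $Y_{ab}=v_a-v_b+\mathrm{Exp}(1)$ are independent.

Relabel the points in decreasing order of $v$. Each rank of the root arises from $(N-1)!$ orderings, and the passage to the gaps has Jacobian one. We obtain $N!(N-1)!$ times an integral over the gaps, now with an arbitrary root.

The condition that all $s_a>0$ forces all $Y_{ab}>0$. The latter event has probability
$$\exp\Big(-\sum_{a<b}(v_a-v_b)\Big)=\exp\Big(-\sum_kk(N-k)g_k\Big).$$
Conditioning on it gives $Y$ the law of the auxiliary model. Since $N!(N-1)!=N\prod_{k<N}k(N-k)$, formula (4) follows. ∎

### 5.2. Zero temperature

Let $M_a=\min_bY_{ab}$, and let $f_0(a)$ be the index attaining the minimum. Take $\Psi$ continuous and let $T\downarrow0$ in (4). It follows that
$$\mathbb P^*=N\,\mathbb P(\,\cdot\,\cap\{f_0\text{ is a tree}\})$$
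is a probability measure. Under it, the matrix $\tilde c$ with diagonal $\tilde c_{aa}=M_a$ has the law of $c$, up to permutations of rows and columns. The reduced costs
$$z_{ab}=Y_{ab}-M_a=\tilde c_{ab}-\tilde c_{aa}+v_a-v_b\qquad(a\ne b)$$
are non-negative. So the identity is optimal, and $\Delta(\alpha)=\sum_{\alpha(a)\ne a}z_{a\alpha(a)}$.

We next describe a row under $\mathbb P$, given $v$. Define its *level* by $l_a=\#\{b:v_a-v_b<M_a\}\ge a$. By lack of memory, $f_0(a)$ is uniform on $\{1,\dots,l_a\}$ given $M_a$. Given both $M_a$ and $f_0(a)$, the other entries of the row are independent, with
$$Y_{ab}-M_a=(v_a-v_b-M_a)^++\mathrm{Exp}(1).\tag{6}$$

Put $U_l=\exp(-\sum_{k<l}kg_k)$ for $l\le N$, and $U_{N+1}=0$. For $a\le l\le N$,
$$\mathbb P(l_a\ge l\mid v)=\mathbb P(M_a>v_a-v_l\mid v)=U_l/U_a.$$
Thus $f_0$ has the transition matrix
$$K_{ab}=\frac{W_{\max(a,b)}}{U_a},\qquad W_a=\sum_{l\ge a}\frac{\xi_l}{l},\qquad\xi_l=U_l-U_{l+1}.\tag{7}$$
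This matrix is reversible, with stationary law $\mu_a\propto U_a$. Its diagonal entry $\kappa_a$ is the largest in its row, and $1/N\le\kappa_a\le1/a$.

The associated matrix $B$ is *strictly upper triangular*, with $-\kappa_a\le B_{ab}\le0$. By lemma 2, $f_0$ is a tree with probability exactly $1/N$, whatever $v$ is. Hence $v$ has the same law under $\mathbb P$ and $\mathbb P^*$.

Call $v$ *regular* if
$$\max_a|U_a-1+a/N|\le N^{-1/3},\qquad N\sum_l\xi_l^2\le12,\qquad\max_l\xi_l\le N^{-9/10}.$$

**Lemma 5.** *The potentials are regular with probability $1-O(N^{-2})$. For regular $v$,*
$$N\sum_a\kappa_a^2\le C,\qquad\sum_a\kappa_a\le C,\qquad\max_a\kappa_a\le N^{-4/5}.\tag{8}$$
*Except on an event of probability at most $e^{-c_0N}$, which contains no regular $v$,*
$$K_{ab}\ge\frac1{4N}\quad\text{for all }a\text{ and all }b\le\lceil N/2\rceil.\tag{9}$$

**Proof:** The variables $kg_k$ are independent exponentials of rates $N-k$. So $U_2>\dots>U_N$ are the order statistics of $N-1$ uniform variables. Equivalently, $\xi_l=e_l/\sum_ke_k$ with independent $e_k\sim\mathrm{Exp}(1)$.

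The first regularity condition follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For the other two, exponential tail bounds give $\sum e_k\ge N/2$ and $\max e_k\le N^{1/10}/2$, and a fourth moment bound gives $\sum e_k^2\le3N$. Each of these fails with probability $O(N^{-2})$.

Suppose $U_{\lceil N/2\rceil}\ge1/4$, which fails with exponentially small probability. Then (9) follows from $W_a\ge U_a/N$. Also $\kappa_a\le4W_a+2/N$. Hardy's inequality $\sum W_a^2\le4\sum\xi_l^2$ gives the first bound in (8), and Cauchy–Schwarz gives the second. The third follows from $W_a\le(1+\ln N)\max\xi_l$. ∎

## 6. Limit Law of the Critical Temperature

**Theorem 6.** *There is $\theta_0>0$ such that, uniformly for $\theta=NT\le\theta_0$,*
$$\ln\mathbb P(T_c>T)=-\frac{\pi^2}{36}N^3T^2\Big(1+O\big(\theta\ln\tfrac1\theta+\tfrac1N\big)\Big)+O\big(\sqrt\theta+\tfrac1N\big).\tag{10}$$
*In particular, for every $\tau>0$,*
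$$\lim_{N\to\infty}\mathbb P(N^{3/2}T_c>\tau)=e^{-\pi^2\tau^2/36}.$$
*All moments of $N^{3/2}T_c$ converge, and $\mathbb ET_c\sim3\pi^{-1/2}N^{-3/2}$.*

**Proof:** Put $q_a=\mathbb P(s_a>0\mid v)$ and $\hat K_{ab}=\mathbb P(f(a)=b\mid s_a>0,v)$. Let $\hat B_{ab}=\hat K_{ab}-\hat K_{aa}$. The rows are independent given $v$, so theorem 4 and lemma 2 give
$$\mathbb P(T_c>T)=\mathbb E\Big[D\prod_aq_a\Big],\qquad D=\det(I-\hat B)\in[0,N].\tag{11}$$
We estimate the two factors separately, assuming $\theta\le1/4$.

*The determinant.* Fix $v$ and $a$. Markov's inequality gives
$$1-q_a=\mathbb P\Big(\sum_{b\ne a}e^{-Y_{ab}/T}\ge1\Big)\le\theta.$$
Put $R=\sum_{b\ne f_0(a)}e^{-(Y_{ab}-M_a)/T}$. By (6), $\mathbb E[R\mid f_0(a)]\le\theta$.

Given $Y$, the probability that $f(a)\ne f_0(a)$ is at most $R$. Indeed, if $f_0(a)=a$, this event requires $R\ge1$. If $f_0(a)=b\ne a$, then $Y_{aa}>s_a$ and $\omega_{ab}\ge1/(1+R)$. Moreover, $f(a)=a$ implies both $f_0(a)=a$ and $s_a>0$. These facts give
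$$\sum_b|\hat K_{ab}-K_{ab}|\le4\theta,\qquad|\hat K_{aa}-\kappa_a|\le2\theta\kappa_a.$$

When $f(a)\ne a$ we have $s_a\le M_a$, and hence $\omega_{ab}\le e^{-(Y_{ab}-M_a)/T}$. Using (6) again,
$$\hat K_{ab}\le(K_{ab}+T)/q_a\le4\kappa_a.$$
For regular $v$, these bounds and (8) imply
$$\|\hat B-B\|_2^2\le32\theta\sum_a\kappa_a+8\theta^2N\sum_a\kappa_a^2\le C\theta,\qquad\|B\|_2^2\le N\sum_a\kappa_a^2\le C.$$
Both matrices have zero diagonal, and $\det(I-B)=1$. Lemma 3 now gives
$$D=1+O(\sqrt\theta)\quad\text{for regular }v.\tag{12}$$

*The product.* Put $x_b=e^{-Y_{ab}/T}$. For $b<a$, these variables have density $Tx^{T-1}$ on $[0,1]$. By Dirichlet's integral, the sum of $k$ of them is below $y\le1$ with probability $G_ky^{kT}$, where
$$G_k=\frac{\Gamma(1+T)^k}{\Gamma(1+kT)}\le1.$$
With $S=\sum_{b>a}x_b$, we therefore have
$$q_a=G_{a-1}(1-\varepsilon_a),\qquad1-\varepsilon_a=\mathbb E\big[(1-S)^{(a-1)T};\,S<1\mid v\big].\tag{13}$$
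In particular $0\le\varepsilon_a\le1-q_a\le\theta$. We claim that
$$\mathbb E\varepsilon_a\le C\theta^3\ln(1/\theta).\tag{14}$$

For $b>a$, the variable $x_b$ is $\eta_b=e^{-(v_a-v_b)/T}$ times an independent variable of density $Tx^{T-1}$. All gaps have rate at most $N^2$, so $\mathbb E\eta_{a+i}\le r^i$ with $r=N^2T/(1+N^2T)$. Using $\eta_b\eta_{b'}\le\eta_{\max(b,b')}$, we obtain
$$\mathbb ES\le T\sum_{b>a}\mathbb E\eta_b\le\theta^2,\qquad\mathbb E\sum_{\substack{b,b'>a\\b\ne b'}}x_bx_{b'}\le2T^2\sum_{i\ge1}(i-1)r^i=2\theta^4.$$

On the event $S\le1-\theta$, we have $1-(1-S)^{(a-1)T}\le2\theta S\ln(1/\theta)$. This contributes at most $2\theta^3\ln(1/\theta)$ to $\mathbb E\varepsilon_a$. If $S>1-\theta$, one of two things happens.

- Some $x_b$ with $b>a$ exceeds $1-2\theta$. For a given $b$ this requires $\eta_b>1/2$, and it has conditional probability at most $8\theta T\eta_b$. The total probability is at most $8\theta^3$.
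- No such $x_b$ exceeds $1-2\theta$. Then $\sum_{b\ne b'}x_bx_{b'}\ge S(S-\max x_b)\ge\theta/2$. By Markov's inequality this has probability at most $4\theta^3$.

This proves (14).

*Conclusion.* By (11) and (13),
$$\mathbb P(T_c>T)=\Big(\prod_{k<N}G_k\Big)\,\mathbb E\Big[D\prod_a(1-\varepsilon_a)\Big].$$
By (12), lemma 5 and $D\le N$, the expectation is at most $1+O(\sqrt\theta+1/N)$. For a lower bound, restrict to regular $v$, use $1-\varepsilon_a\ge e^{-2\varepsilon_a}$, and apply Jensen's inequality with (14). The expectation is then at least
$$\big(1-O(\sqrt\theta+N^{-2})\big)\exp\big(-CN\theta^3\ln(1/\theta)\big).$$
The quadratic term of $\ln\Gamma(1+t)$ is $\pi^2t^2/12$, and the linear terms cancel in $\ln G_k$. Hence
$$\sum_{k<N}\ln G_k=-\frac{\pi^2}{36}N(N-1)(N-2)T^2+O(N\theta^3).$$
This proves (10).

For the moments, (10) gives a uniform Gaussian tail for $N^{3/2}T_c$ up to $T=\theta_0/N$. Formulas (11) and (13) hold for every $T$, and they give
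$$\mathbb P(T_c>T)\le N\prod_{k<N}G_k.$$
From its probabilistic meaning, each $G_k$ is non-increasing in $T$, and $G_2\le2^{1-T}$. For $T\ge\theta_0/N$ the bound is thus at most $Ce^{-c_0N}2^{-T}$. So every power of $N^{3/2}T_c$ is uniformly integrable. ∎

## 7. Low-Lying Matchings and the Error of BP

**Theorem 7.** *Let $T=\tau N^{-3/2}$ with $\tau>0$ fixed. For every bounded continuous function $\varphi$,*
$$\lim_{N\to\infty}\mathbb E\sum_{\alpha\ne\mathrm{id}}\varphi\Big(\frac{|\alpha|}{\sqrt N}\Big)e^{-\Delta(\alpha)/T}=\frac{2\tau}3\int_0^\infty\varphi(x)\,e^{2x(\tau-x)/3}\,dx.\tag{15}$$

For $\varphi=1$, the sum on the left is $Z/Z_{ML}-1$.

**Proof:** We use the representation of subsection 5.2.

*Step 1: cutting into paths.* Call an arc $a\to\alpha(a)\ne a$ *tight* if $\alpha(a)=f_0(a)$. Since $f_0$ is a tree, each nontrivial cycle of $\alpha$ has an arc that is not tight. Deleting all $j\ge1$ such arcs leaves $j$ disjoint paths of $f_0$, which can be ordered in $j!$ ways.

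Let path $i$ have $k_i$ points, with first point $b_i$ and last point $a_i$. Then $|\alpha|=m=\sum k_i$, and $\alpha(a_i)=b_{\gamma(i)}$ for some $\gamma\in S_j$. The expectation in (15) equals
$$\sum_{j\ge1}(NT)^j\sum_{k_1,\dots,k_j\ge1}\varphi\Big(\frac m{\sqrt N}\Big)\frac1{j!}\sum_{\gamma\in S_j}I(k,\gamma),\tag{16}$$
where
$$I(k,\gamma)=N^{-j}\,\mathbb E^*\sum\prod_iT^{-1}\exp\big(-z_{a_ib_{\gamma(i)}}/T\big).$$
The last sum runs over ordered systems of disjoint paths of $f_0$, of sizes $k$, with $b_{\gamma(i)}\notin\{a_i,f_0(a_i)\}$. The first points determine the paths, so there are at most $N^j$ systems.

Given $v$, $f_0$ and $M$, the factors in the product are independent. By (6), the $i$th factor has mean $\chi_i(b_{\gamma(i)})/(1+T)$, where
$$\chi_i(b)=\exp\big(-(v_{a_i}-v_b-M_{a_i})^+/T\big)\le1.$$

Let $X$ consist of $j$ independent Markov chains with matrix $K$, having uniform first points and $k_1,\dots,k_j$ points. Given $v$, the expected number of all path systems, divided by $N^j$, is
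$$\mathbb E\big[\mathbf 1\{X\text{ has no repeated point}\}\,D_X\big],\qquad D_X=N\,\mathbb P(f_0\text{ is a tree}\mid f_0\text{ follows }X).\tag{17}$$

*Step 2: the tree factor.* Let $v$ be regular, and put $\Lambda=\sum_ik_i\kappa_{a_i}$. We claim that
$$D_X\le e^{C(1+\Lambda)^2},\qquad D_X\to1\ \text{ uniformly as }\Lambda\to0.\tag{18}$$

By lemma 2, $D_X=\det(I-B')$, where $|B'_{aa'}|\le\kappa_an_{a'}$ and $n_a=|C(a)|$. Conjugate by $\mathrm{diag}(\sqrt{n_a/\kappa_a})$. The entries are then bounded by $\sqrt{\kappa_an_a\kappa_{a'}n_{a'}}$, and $\sum\kappa_an_a\le C+\Lambda$. Lemma 3 gives the first claim.

For the second, compare $B'$ with the restriction of $B$ to the free points, which is strictly upper triangular. The two differ only in the columns $a_i$. After conjugation, their difference has absolute trace at most $\Lambda$ and squared Hilbert–Schmidt norm at most $\Lambda(C+\Lambda)$. Lemma 3 applies again.

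The same proof works if we also condition on $M_{a_1},\dots,M_{a_j}$. Row $a_i$ then becomes uniform on $\{1,\dots,l_{a_i}\}$, and $\kappa_{a_i}$ is replaced by $1/l_{a_i}$. Denote this conditional tree factor by $D_{X,M}$.

*Step 3: a uniform bound.* Assume (9). Each point of $X$ can then be generated so that, with probability $1/8$, it is a fresh uniform sample from $\{1,\dots,\lceil N/2\rceil\}$. There are at least $m/16$ such samples, except with probability $e^{-c_0m}$. The birthday bound shows that $X$ has no repeated point with probability at most $Ce^{-c_0m^2/N}$, for $m\le N$.

For regular $v$ we have $\Lambda\le mN^{-4/5}$, so the factor (18) is absorbed by decreasing $c_0$. Irregular $v$ satisfying (9) have probability $O(N^{-2})$, and for them we use $D_X\le N$. The remaining $v$ have probability at most $e^{-c_0N}$, and for them (17) is at most one. Altogether,
$$I(k,\gamma)\le Ce^{-c_0m^2/N}.\tag{19}$$

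*Step 4: removing the tree condition.* Fix $j$ and $\gamma$. Let $k_i/\sqrt N\to x_i>0$, and put $x=\sum x_i$. We will show that
$$I(k,\gamma)\to(2/3)^je^{-2x^2/3}.\tag{20}$$
The contribution of any $v$ is at most one, so it suffices to work uniformly over regular $v$.

Dropping the restriction $b_{\gamma(i)}\ne f_0(a_i)$ changes $I$ by at most $j/N$. Indeed, a violation joins two paths into one, and the system is then determined by $j-1$ points.

Next, $\mathbb P(l_a<N^{3/4})\le N^{3/4}\,\mathbb E(1/l_a)=N^{3/4}\kappa_a\to0$. By step 2, $D_{X,M}\to1$ in probability, uniformly over $X$ without repeated points. Its mean $D_X$ also tends to one, so the convergence holds in $L^1$. It remains to evaluate
$$\mathbb E\Big[\mathbf 1\{X\text{ has no repeated point}\}\prod_i\chi_i(b_{\gamma(i)})\Big],\tag{21}$$
where, given $X$, the $M_{a_i}$ are drawn independently from their laws under $\mathbb P$.

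*Step 5: repeated points.* Reveal the $j$ first points, assumed distinct, and then reveal the remaining points one at a time. At step $t$, let $h_t$ be the sum of the transition probabilities from the current point to all points already revealed. Until the first repeat, $h_t$ is the conditional probability of a repeat. Also $h_t\le mN^{-4/5}\to0$.

The sum $\sum_th_t$ has $(1+o(1))m^2/2$ terms, each an entry of $K$ evaluated at two points of $X$. Put $\ell=\lceil\ln^2N\rceil$. By (9), the chain is within $(7/8)^\ell$ of $\mu$ in total variation after $\ell$ steps. Hence, up to errors smaller than any power of $1/N$:

- all but $O(m\ell)$ terms have mean $\sum_{a,b}\mu_a\mu_bK_{ab}=\sum_b\mu_b^2$;
- all but $O(m^3\ell)$ pairs of terms are uncorrelated.

Each term is at most $N^{-4/5}$, so the exceptions contribute $o(1)$ to the mean and to the variance. Regularity gives $N\sum\mu_b^2\to\int_0^14(1-y)^2dy=4/3$. Thus $\sum h_t\to\lambda=2x^2/3$ in probability.

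The process $\mathbf 1\{\text{no repeat up to }t\}\prod_{u\le t}(1-h_u)^{-1}$ is a martingale of mean one. Stop it just before $\sum h_u$ exceeds $\lambda+1$. The stopped martingale is bounded, and the stopping occurs with probability $o(1)$. Therefore the probability of no repeat tends to $e^{-\lambda}$, uniformly over distinct first points.

*Step 6: the ends of the paths.* The last $\ell$ points of the chains take part in a repeat with probability $O(\ell mN^{-4/5})=o(1)$. We may therefore omit them from the indicator in (21). Given the shortened chains, the points $a_i$ are asymptotically independent with law $\mu$.

If $a$ has law $\mu$, then $\mathbb P(l_a=l)=l\xi_l/\sum_bU_b$. So $l_a/N$ has limiting density $2y$ on $[0,1]$. Write $l=l_{a_i}$. For $b\le l$ we have $\chi_i(b)=1$, while for $b>l$,
$$\chi_i(b)\le e^{-(v_{l+1}-v_b)/T}\le e^{-(U_{l+1}-U_b)/(NT)}.$$
This tends to zero when $(b-l)/N$ stays bounded away from zero. The mean of $\chi_i(b)$ is thus $1-(b/N)^2+o(1)$, uniformly in $b$. Averaging over the uniform first points gives a factor $2/3$ for each path. Together with step 5, this proves (20).

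*Step 7: summation.* Since $NT=\tau/\sqrt N$, the $j$th term of (16) is $\tau^j$ times a Riemann sum over $\mathbb R_+^j$. By (19), dominated convergence applies jointly to these sums and to the sum over $j$. The limit is
$$\sum_{j\ge1}\Big(\frac{2\tau}3\Big)^j\int_0^\infty\varphi(x)\frac{x^{j-1}}{(j-1)!}e^{-2x^2/3}dx,$$
which is (15). ∎

**Remark.** Apply the continuity theorem for Laplace transforms to (15). The mean measure of the points $(x,s)=(|\alpha|/\sqrt N,\,N^{3/2}\Delta(\alpha))$, $\alpha\neq\mathrm{id}$, converges vaguely to
$$\tfrac23\,e^{-2x^2/3}\,I_0\big(\sqrt{8xs/3}\big)\,dx\,ds,$$
where $I_0$ is the modified Bessel function.

**Corollary 8.** *Let $\alpha_1$ be the second-best matching, and put $\Delta_1=\Delta(\alpha_1)$.*

*(a) Both $N^{3/2}\Delta_1$ and $|\alpha_1|/\sqrt N$ are bounded away from zero and infinity in probability.*

*(b) For any sequence of temperatures $T_N>0$, we have $Z/Z_{BP}\to1$ in probability if and only if $N^{3/2}T_N\to0$.*

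**Proof:** Put $V(T)=\sum_{\alpha\ne\mathrm{id}}e^{-\Delta(\alpha)/T}$, which increases with $T$. Let $T=\tau N^{-3/2}$. Then $\mathbb P(\Delta_1\le T)\le e\,\mathbb EV(T)$. By theorem 7, the limit of the right side is $O(\tau)$ as $\tau\to0$. This bounds $N^{3/2}\Delta_1$ away from zero.

If $T_c\le T$, then (3) gives
$$1\le V(T)\le e^{-\Delta_1/(2T)}V(2T),$$
so $\Delta_1\le2T\ln V(2T)$. By theorem 6, the event $T_c\le T$ has probability close to one when $\tau$ is large. By theorem 7, $V(2T)$ is tight. Hence $N^{3/2}\Delta_1$ is tight.

For fixed $\tau$, apply Markov's inequality to (15) with $\varphi$ supported near zero and infinity. This shows that the probability of having both $\Delta_1\le T$ and $|\alpha_1|/\sqrt N\notin[\delta,1/\delta]$ is small when $\delta$ is small. This proves (a).

We have $Z_{BP}=Z_{ML}$ below $T_c$, and $Z_{BP}\ge Z_{ML}$ always. Together with proposition 1, this gives at every temperature
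$$1+e^{-\Delta_1/T}\le Z/Z_{BP}\le1+V(T).$$
Claim (b) follows from (a) and theorem 7. ∎

## 8. Other Distributions of the Entries

**Proposition 9.** *Let the costs be independent, with a common density on $[0,\infty)$ equal to $1+O(t)$ as $t\downarrow0$. Then $N^{3/2}T_c$ has the limit law of theorem 6.*

**Proof:** Put $L=N^{-3/4}$. The law of $\min(c_{ij},L)$ is at squared Hellinger distance $O(L^3)$ from its law in the exponential case. Since $N^2L^3\to0$, the two matrices can be coupled so that, with probability $1-o(1)$, they agree wherever either entry is below $L$.

Represent the exponential matrix as in subsection 5.2. Since $\mathbb E(v_1-v_N)=O(N^{-1}\ln N)$, we may assume $v_1-v_N\le L/\ln N$. Under $\mathbb P$, the arcs with $Y_{ab}-(v_a-v_b)^+<L/\ln N$ form a binomial random digraph of mean degree about $N^{1/4}/\ln N$. By the usual Chernoff bounds on the growth of neighbourhoods, its diameter is at most five, except with probability $o(1/N)$.

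Since $\mathbb P^*\le N\mathbb P$, the following facts hold with probability $1-o(1)$:

- every $M_a$ is $o(L)$;
- any two points are joined by a directed path of reduced cost at most $L/4$;
- every entry where the two matrices differ has reduced cost at least $L/2$ in both.

The two matrices then share their optimal matching and these paths. By corollary 8, we may also assume that they share $\Delta_1$, and that $\Delta_1\ge N^{-2}$.

Suppose $T=\tau N^{-3/2}$ is below the critical temperature of one of the two matrices. Put $T'=T/(1+\delta)$, with $\delta>0$ fixed. Every circulation has cost at least $\Delta_1/N$. By (2), the spectral radius $\rho'$ of this matrix at $T'$ is therefore at most $\exp(-\delta N^{-3}/T)$.

Let $h$ be the Perron vector of its matrix $(e^{-z_{ab}/T'})_{a\ne b}$. Since $\rho'\le1$, we have $h_a\ge e^{-z_{ab}/T'}h_b$. The paths above then give $h_b/h_a\le e^{L/(4T')}$ for all $a,b$. Testing the other matrix on $h$ bounds its spectral radius at $T'$ by
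$$\rho'+Ne^{-L/(4T')}.$$
This is below one for large $N$, because $L/T'$ has order $N^{3/4}$. So the critical temperature of the other matrix exceeds $T'$. The argument is symmetric in the two matrices, and letting $\delta\to0$ completes the proof. ∎

## 9. Path Forward

Three questions remain open. (1) Theorem 7 gives the mean density of low-lying matchings, but not their joint law. We expect a limit built from the Brownian continuum random tree with a Poisson family of additional arcs, which would also give the law of the gap. (2) The growth of $Z/Z_{BP}$ for $N^{-3/2}\ll T\ll N^{-1}$ is not determined here. (3) In particle tracking the costs are geometric and dependent, so the behaviour of $T_c$ there will require a substitute for theorem 4.

## References

[1] Y. Watanabe and M. Chertkov, Belief propagation and loop calculus for the permanent of a non-negative matrix, arXiv:0911.1419.

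[2] P. O. Vontobel, The Bethe permanent of a non-negative matrix, arXiv:1107.4196.

[3] L. Gurvits, Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation, arXiv:1106.2844.

[4] N. Anari and A. Rezaei, A tight analysis of Bethe approximation for permanent, arXiv:1811.02933.

[5] D. Dong and V. Jain, Optimal girth-dependent bounds for the Bethe approximation of the permanent, arXiv:2609.02017.

[6] M. Mézard and G. Parisi, Replicas and optimization, *J. Physique Lett.* 46 (1985) 771.

[7] D. Aldous, The ζ(2) limit in the random assignment problem, *Random Struct. Algorithms* 18 (2001) 381.

[8] C. Nair, B. Prabhakar and M. Sharma, Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures, *Random Struct. Algorithms* 27 (2005) 413.

[9] J. Salez and D. Shah, Belief propagation: an asymptotically optimal algorithm for the random assignment problem, arXiv:0902.0585.

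[10] J. Shkrob, Free energy of the bipartite random assignment problem, arXiv:2611.30801.

[11] T. Brunsch, K. Cornelissen, B. Manthey and H. Röglin, Smoothed analysis of belief propagation for minimum-cost flow and matching, arXiv:1211.3299.

[12] J. Houdayer and O. C. Martin, Droplet phenomenology and mean field in a frustrated disordered system, *Phys. Rev. Lett.* 81 (1998) 2554.

[13] G. Mordant, A central limit theorem for the random assignment problem, preprint (2026). Cited from memory for attribution; none of its results is used.

[14] OpenAI, Entropy and face dimension of the perfect-matching polytope, preprint (2026), github.com/openai/math.
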